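# A Short Error Analysis of Generalized Nyström Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized Nyström kernel regression (GNKR) fits a subsampled kernel expansion with an $\ell_2$ penalty on its coefficients. The kernel may be indefinite or nonsymmetric. Chen, Xia, Cai and Huang bounded its generalization error by techniques based on empirical covering numbers and uniform concentration. We give an elementary proof in which both are replaced by one Gaussian integral and an estimate of its determinant. The proof covers all sample sizes, regularization parameters and degrees of smoothness. It also removes two terms and one logarithmic factor from the bound. An example shows that the theorem must be read as a statement about uniform subsampling, since it fails for column-norm subsampling.

## 1 Introduction

The Nyström method lowers the cost of kernel regression by keeping only $m$ of the $n$ inputs as centers. Chen, Xia, Cai and Huang [2] combined it with coefficient regularization, which needs no Mercer condition. Their main theorem bounds the excess risk of the clipped estimator, with high probability, in terms of the approximation error and the smoothness of the kernel. Their learning rates follow by substitution.

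A proof of this theorem has to deal with two issues.

- *Small regularization parameters.* The bound is asserted for every $\lambda>0$, and it can be informative when $\lambda\ll 1/n$. In that range the regularized empirical and population covariances need not be comparable, so the clipping must be used.
- *Data dependent hypothesis space.* The centers are also training inputs. They cannot simply be removed from the sample, because $m=n$ is allowed.

The established treatment places all the hypothesis spaces in one function class, estimates its entropy, and applies a localized uniform deviation inequality. We instead average an exponential moment over Gaussian coefficients. The contributions are as follows.

- *An elementary proof.* Reflecting the Gaussian integral about the estimator extracts the clipped risk at the cost of a determinant, which settles the first issue. Giving each center an independent twin settles the second. Apart from Jensen's and Markov's inequalities, the results we quote are Hoeffding's lemma and the Eckart–Young theorem.
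- *A sharper statement.* The proof gives a stronger inequality than that of [2], with constants independent of the distribution.

## 2 Related Works

By the account in its Section 4, the proof in [2] joins the error decomposition of Feng et al. [3] to the concentration estimates of Shi, Feng and Zhou [11] and Shi [10]. That route rests on two substantial results. One is a bound of order $\varepsilon^{-p}$ on the $\ell_2$-empirical entropy of the absolutely convex hull of the kernel sections [11]. The other is a uniform concentration inequality under such an entropy condition [13], which derives from Talagrand's inequality and chaining. We use neither, but we keep the stepping stone function of [2, 3, 10].

We know of no later proof of the theorem itself. Ma, Shi and Wu [6] study optimal rates for Nyström coefficient regularization. Rudi and Rosasco [8] treat the closely related random feature estimator by operator concentration, with features independent of the data and suitably tuned $\lambda$. Mourtada and Rosasco [7] give an elementary analysis of ridge regression by exchangeability. Their bound holds in expectation, for a well-specified model with fixed features, and has factors that grow with $1/(\lambda n)$.

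Our ingredients have the following origins. Averaging exponential moments over a prior is the PAC-Bayesian method, here in a form close to Zhang's [14]. Priors that are symmetric in the sample and a ghost sample are due to Catoni [1, Chapter 3]. Passing from a symmetric posterior to its center at the cost of a factor two is familiar from margin bounds for classification [5]. The log-determinant appears for Gaussian process prediction in [9], for clipped online ridge regression in [15], and in fixed design PAC-Bayesian bounds in [4]. Deducing eigenvalue decay from low rank approximation of a smooth kernel goes back to Weyl [12]. Our contribution is to combine these ideas into a high probability bound for the clipped batch estimator with random design and sampled centers.

## 3 Generalized Nyström Kernel Regression

Let $\mathcal X\subset\mathbb R^d$ be compact. Let $\rho$ be a distribution on $\mathcal X\times[-1,1]$ with marginal $\rho_{\mathcal X}$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. For an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$, put
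$$\mathcal E(f)=\int(y-f(x))^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^nf(x_i)^2 .$$
We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$, so that $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$.

Let $K:\mathcal X\times\mathcal X\to\mathbb R$ be continuous and normalized by $|K|\le1$. Given $\lambda>0$ and centers $\bar x_1,\dots,\bar x_m$ with $1\le m\le n$, the GNKR estimator is
$$f_{\mathbf z}=\sum_{j=1}^m\alpha_{\mathbf z,j}K(\cdot,\bar x_j),\qquad \alpha_{\mathbf z}=\arg\min_{\alpha\in\mathbb R^m}\Big\{\mathcal E_{\mathbf z}\Big(\sum_{j}\alpha_jK(\cdot,\bar x_j)\Big)+\lambda m\|\alpha\|_2^2\Big\}.\tag{1}$$
Equivalently, with $(K_{nm})_{ij}=K(x_i,\bar x_j)$ and $Y=(y_1,\dots,y_n)^T$,
$$(K_{nm}^TK_{nm}+\lambda mnI)\alpha_{\mathbf z}=K_{nm}^TY.\tag{2}$$
Both orders of the arguments of $K$ occur in [2]. We put the center second, in agreement with the linear system and the integral operator of that paper.

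Two rules for choosing the centers are considered in [2].

- *Uniform subsampling.* The indices of the centers form a uniformly random $m$-subset of $\{1,\dots,n\}$.
- *Column-norm subsampling.* The indices are drawn independently, index $i$ having probability proportional to $(\sum_lK(x_l,x_i)^2)^{1/2}$.

Subsampling is uniform except in Theorem 3. Appendix A.4 also covers uniform draws with replacement.

## 4 Learning Theory Analysis

This section states the results, and the Appendix contains the complete proofs. Let $L_Kf(x)=\int K(x,u)f(u)\,d\rho_{\mathcal X}(u)$. The approximation error is
$$D(\lambda)=\min_{f\in L^2_{\rho_{\mathcal X}}}\big\{\|L_Kf-f_\rho\|_\rho^2+\lambda\|f\|_\rho^2\big\},$$
and $f_\lambda$ denotes the minimizer. Using $f_\lambda$ as a competitor gives
$$D(a\lambda)\le aD(\lambda)\qquad(a\ge1).\tag{3}$$

**Definition 1** *Let $s>0$. We call $K$ a $C^s$ kernel if there is a constant $c_s$ such that, for all $x,u_0\in\mathcal X$, some polynomial $P_{x,u_0}$ of degree at most $s$ satisfies*
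$$|K(x,u)-P_{x,u_0}(u)|\le c_s\|u-u_0\|_2^s\qquad\text{for all }u\in\mathcal X.$$

Definition 1 of [2] is the case of the constant polynomial $K(x,u_0)$. Kernels in the usual Hölder class $C^s$ qualify through their Taylor polynomials. Both readings of the smoothness hypothesis are therefore covered. Set
$$q=\frac d{d+2s},\qquad p=\begin{cases}2d/(d+2s),&0<s\le1,\\ 2d/(d+2),&1<s\le1+d/2,\\ d/s,&s>1+d/2,\end{cases}$$
and note that $q\le p/2$ in every case. Let $\pi(f)=\max\{-1,\min\{1,f\}\}$.

**Theorem 1** *Let $K$ be a $C^s$ kernel. Let $1\le m\le n$, $\lambda>0$, $0<\delta<1$ and $t=\log(8/\delta)$. With probability at least $1-\delta$,*
$$\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho)\le720\,D\Big(\lambda+\frac tm\Big)+\frac{16c_0\lambda^{-q}+112\,t}{n}\tag{4}$$
*and*
$$\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho)\le c_1t\Big((1+m^{-1}\lambda^{-1})D(\lambda)+n^{-\frac2{2+p}}\lambda^{-\frac p{2+p}}\Big).\tag{5}$$
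*The constants $c_0,c_1$ depend only on $d$, $s$, $c_s$ and the diameter of $\mathcal X$.*

Since $t>1$, inequality (5) implies Theorem 1 of [2], which bounds the same quantity by
$$\tilde c_1\log^2(8/\delta)\Big(\big(1+m^{-1}\lambda^{-1}+m^{-2}\lambda^{-2}+n^{-\frac2{2+p}}\lambda^{-2}\big)D(\lambda)+n^{-\frac2{2+p}}\lambda^{-\frac p{2+p}}\Big).\tag{6}$$

The learning rate in Theorem 2 of [2] follows under the same approximation condition.

**Definition 2** *The function $f_\rho$ has approximation exponent $\beta\in(0,1]$ if $D(\lambda)\le c_\beta\lambda^\beta$ for some $c_\beta$ and all $\lambda>0$.*

**Theorem 2** *Let $K$ be a $C^s$ kernel and let $f_\rho$ have approximation exponent $\beta$. Take $m\le n^{1/(2+p)}$ and $\lambda=m^{-\theta}$ with $\theta>0$. With probability at least $1-\delta$,*
$$\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho)\le c_1(2c_\beta+1)\log(8/\delta)\,m^{-\gamma},\qquad\gamma=\min\Big\{\beta\theta,\ 1+\beta\theta-\theta,\ 2-\frac{p\theta}{2+p}\Big\}.$$

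The minimum in [2] also contains $2+\beta\theta-2\theta$, so the present exponent is at least as large.

The proof of Theorem 1 passes through a single quantity, the centered optimal value of (1):
$$J=\mathcal E_{\mathbf z}(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_\rho)+\lambda m\|\alpha_{\mathbf z}\|_2^2 .$$
Its three steps compare with the earlier analysis as follows.

- *Capacity.* Lemma 1 bounds a determinant by approximating one finite matrix by a matrix of low rank. This replaces the entropy estimate for a convex hull.
- *Sample error.* Proposition 1 bounds the excess risk by $J$ and that determinant. This replaces uniform concentration, and no supremum over functions is taken.
- *Hypothesis error.* Proposition 2 bounds $J$ at a stepping stone function, using only scalar exponential moments. Building that function at level $\lambda+t/m$ instead of $\lambda$ puts all its fluctuations on one scale.

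We close the section with column-norm subsampling. The theorems of [2] do not name a sampling rule, although their unweighted stepping stone function corresponds to uniform centers. The next result shows that this reading is necessary.

**Theorem 3** *There are a compact $\mathcal X\subset\mathbb R$, a Lipschitz kernel and a distribution with $D(\lambda)\le\lambda$ for which the following holds. Under column-norm subsampling with $m=2^{11k}$, $n=m^3$ and $\lambda=1/m$, for some $c>0$,*
$$\mathbb P\big\{\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_\rho)\ge c\,m^{-10/11}\big\}\to1\qquad(k\to\infty).$$

Here $p=2/3$ and $\beta=\theta=1$, so both (6) and the rate of [2] would give $O(m^{-1})$.

## 5 Conclusion

The generalization bound for GNKR follows from a Gaussian integral, a low rank approximation and scalar moment estimates. The integral can be computed because the objective is quadratic. Clipping causes no difficulty because the truncated loss increases with the size of the error. Any extension to column-norm subsampling requires further assumptions or a modified estimator.

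## Appendix: Proofs

Under uniform subsampling the indices are independent of $\mathbf z$. We condition on them and relabel, so that $\bar x_j=x_j$ for $j\le m$. We quote two facts.

- *Hoeffding's lemma.* If $y\in[-1,1]$, then $\mathbb Ee^{a(y-\mathbb Ey)}\le e^{a^2/2}$ for all real $a$.
- *Eckart–Young theorem.* If $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of $M^TM$ and $\operatorname{rank}M'\le k$, then $\sum_{j>k}\sigma_j\le\|M-M'\|_F^2$.

Write $R(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)$. Expanding the square gives
$$R(f)-\|f-f_\rho\|_n^2=-\frac2n\sum_i(f-f_\rho)(x_i)\,(y_i-f_\rho(x_i)).$$
Let $\mathbb E_y$ integrate over the labels given the inputs. For $f$ not depending on the labels, Hoeffding's lemma yields
$$\mathbb E_y\exp\Big(\pm\frac n4\big(R(f)-\|f-f_\rho\|_n^2\big)\Big)\le\exp\Big(\frac n8\|f-f_\rho\|_n^2\Big).\tag{7}$$

### A.1 Capacity

**Lemma 1** *For any points $x_1,\dots,x_n,u_1,\dots,u_{2m}\in\mathcal X$ and any $\lambda>0$, the matrix $B=(K(x_i,u_j))_{ij}$ satisfies*
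$$\log\det\Big(I+\frac{B^TB}{\lambda mn}\Big)\le c_0\lambda^{-q}.$$

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $B^TB/(mn)$. Their sum is at most $2$. Enclose $\mathcal X$ in a cube of side $L$ and partition it into $N^d$ equal cubes. In each small cube that meets $\mathcal X$, choose a point $u_0\in\mathcal X$ and replace $K(x_i,\cdot)$ there by $P_{x_i,u_0}$.

This changes each entry of $B$ by at most $c_s(\sqrt dL/N)^s$. The new rows are evaluations of piecewise polynomials on a common partition, so the new matrix has rank at most $rN^d$, where $r=\binom{d+\lfloor s\rfloor}{d}$. By Eckart–Young,
$$\sum_{j>rN^d}\sigma_j\le2c_s^2(\sqrt dL/N)^{2s}.$$
For $k\ge2r$, take $N=\lfloor(k/2r)^{1/d}\rfloor\ge\frac12(k/2r)^{1/d}$. The left side is then at least $k\sigma_k/2$. Together with $\sigma_k\le2$ for $k<2r$, this gives $\sigma_k\le Ak^{-1-2s/d}=Ak^{-1/q}$ for all $k$, where $A=A(d,s,c_s,L)$. Hence
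$$\sum_k\log\Big(1+\frac{\sigma_k}\lambda\Big)\le\int_0^\infty\log\Big(1+\frac A\lambda v^{-1/q}\Big)dv=\Big(\frac A\lambda\Big)^q\int_0^\infty\log(1+v^{-1/q})\,dv.$$
The last integral is finite because $q<1$. ∎

### A.2 Sample error

**Proposition 1** *For $t>0$, with probability at least $1-e^{-t}$,*
$$\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le8J+\frac{16c_0\lambda^{-q}+32t}{n}.$$

*Proof.* Let $\ell_f=\min\{(f-f_\rho)^2,4\}$. For any functions $f$ and $g$,
$$(\pi(f)-f_\rho)^2\le\ell_f\le\ell_{f+g}+\ell_{f-g}.\tag{8}$$
The first inequality holds because $|f_\rho|\le1$. The second holds because $|a|\le\max\{|a+b|,|a-b|\}$.

Draw an independent ghost sample $x_1',\dots,x_n'$ from $\rho_{\mathcal X}$. For $w\in\mathbb R^{2m}$ define
$$f_w=\sum_{j=1}^m\big(w_jK(\cdot,x_j)+w_{m+j}K(\cdot,x_j')\big),\qquad F(w)=\frac1{16}\sum_{i=1}^n\ell_{f_w}(x_i')-\frac n4R(f_w).$$
Let $W$ be a Gaussian vector, independent of both samples, with density proportional to $\exp(-\lambda mn\|w\|_2^2/4)$. We estimate $\mathbb Ee^{F(W)}$ from both sides.

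*Upper bound by swapping.* Put $b_i=\ell_{f_W}(x_i)$ and $b_i'=\ell_{f_W}(x_i')$. By (7) with the minus sign,
$$\mathbb E_ye^{F(W)}\le\prod_ie^{b_i'/16-b_i/8}.$$
Exchange $x_i$ with $x_i'$, and if $i\le m$ also exchange $W_i$ with $W_{m+i}$. This preserves the joint law of the inputs and $W$, and leaves the function $f_W$ unchanged. Its only effect on the product is to exchange $b_i$ and $b_i'$. Averaging over all $2^n$ sets of exchanges gives
$$\mathbb Ee^{F(W)}\le\mathbb E\prod_{i=1}^n\frac{e^{b_i'/16-b_i/8}+e^{b_i/16-b_i'/8}}2\le1.\tag{9}$$
Indeed, each factor is convex in $(b_i,b_i')\in[0,4]^2$, and its values at the corners are $1$, $e^{-1/4}$ and $(e^{1/4}+e^{-1/2})/2<1$.

*Lower bound by reflection.* Fix both samples. Let $G(w)=F(w)-\lambda mn\|w\|_2^2/4$ and $\hat w=(\alpha_{\mathbf z},0)$, so that $f_{\hat w}=f_{\mathbf z}$. Let $B$ be the matrix of Lemma 1 for the $2m$ centers, so that $(Bv)_i=f_v(x_i)$. Apply (8) to the ghost terms and the parallelogram law to the quadratic terms. For every $v\in\mathbb R^{2m}$ this gives
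$$\frac{G(\hat w+v)+G(\hat w-v)}2\ge S-\frac14v^T(B^TB+\lambda mnI)v,\qquad S=\frac1{32}\sum_i\ell_{f_{\mathbf z}}(x_i')-\frac n4J.$$
By convexity of the exponential,
$$\int e^{G(w)}dw=\int\frac{e^{G(\hat w+v)}+e^{G(\hat w-v)}}2\,dv\ge e^S\int e^{-v^T(B^TB+\lambda mnI)v/4}\,dv.$$
Divide by $\int e^{-\lambda mn\|v\|_2^2/4}dv$ and apply Lemma 1:
$$\mathbb E_We^{F(W)}\ge e^S\det\Big(I+\frac{B^TB}{\lambda mn}\Big)^{-1/2}\ge e^{S-c_0\lambda^{-q}/2}.\tag{10}$$

Inequalities (9) and (10) give $\mathbb Ee^S\le e^{c_0\lambda^{-q}/2}$. Neither $f_{\mathbf z}$ nor $J$ depends on the ghost sample. Jensen's inequality over that sample, followed by (8), therefore yields
$$\mathbb E\exp\Big(\frac n{32}\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2-\frac n4J\Big)\le e^{c_0\lambda^{-q}/2}.$$
Markov's inequality completes the proof. ∎

### A.3 Hypothesis error

**Proposition 2** *For $t\ge1$, with probability at least $1-3e^{-t}$,*
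$$J\le90\,D(\lambda+t/m)+10t/n.$$

*Proof.* Put $\mu=\lambda+t/m$, $D=D(\mu)$ and $g=L_Kf_\mu$. If $D=0$, then $f_\rho=0$ almost everywhere, and the competitor $\alpha=0$ gives $J\le0$. Assume $D>0$.

The first order condition for $f_\mu$ reads
$$\mu f_\mu(u)=\int K(x,u)(f_\rho-g)(x)\,d\rho_{\mathcal X}(x),$$
and we use it to define $f_\mu$ at every point. It shows that $|f_\mu|$, and hence $|g|$, is at most $\sqrt D/\mu$. Also $g^2\le\|f_\mu\|_\rho^2\le D/\mu$. Define the stepping stone function
$$\hat g=\sum_{j=1}^ma_jK(\cdot,x_j),\qquad a_j=f_\mu(x_j)/m.$$
Since $n\mu\ge m\mu\ge t$ and $\lambda\le\mu$,
$$|a_j|\le\frac{\sqrt D}t,\qquad\frac{|g|}m\le\frac{\sqrt D}t,\qquad\sum_j\mathbb Ea_j^2\le\frac Dt,\qquad\lambda ma_j^2\le\frac Dt,\qquad\frac{g^2}n\le\frac Dt.\tag{11}$$
For independent variables $U_j\in[-1,1]$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives
$$\mathbb E\exp\Big(\sum_jU_j\Big)\le\exp\Big(\sum_j(\mathbb EU_j+\mathbb EU_j^2)\Big).\tag{12}$$
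We show that each of the following three bounds fails with probability at most $e^{-t}$.

(a) $\|\hat g-g\|_n\le5\sqrt D$.

Fix $i$ and a sign, and condition on $x_i$. Let $U_j=\pm ta_jK(x_i,x_j)/\sqrt D$ and $\nu=\pm tg(x_i)/(m\sqrt D)$, so that
$$\pm t(\hat g-g)(x_i)/\sqrt D=\sum_{j\le m}(U_j-\nu).$$
By (11), $|U_j|\le1$ and $|\nu|\le1$, so the term $j=i$, if present, is at most $2$. The other $U_j$ are independent with mean $\nu$, and their second moments sum to at most $t$. Applying (12) for both signs gives $\mathbb E\cosh\big(t(\hat g-g)(x_i)/\sqrt D\big)\le e^{t+2}$.

The function $v\mapsto\cosh\sqrt v$ is convex on $[0,\infty)$, since its power series has positive coefficients. Averaging over $i$ therefore gives
$$\mathbb E\cosh\big(t\|\hat g-g\|_n/\sqrt D\big)\le e^{t+2}.$$
By Markov's inequality, (a) fails with probability at most $2e^{2-4t}\le e^{-t}$.

(b) $\|g-f_\rho\|_n^2+\lambda m\|a\|_2^2\le5D+2t/n$.

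The left side is $\sum_{i\le n}V_i$, where $V_i=(g-f_\rho)(x_i)^2/n+\lambda ma_i^2$ and $a_i=0$ for $i>m$. The $V_i$ are independent and $\sum_i\mathbb EV_i\le D$. By (11), $0\le V_i\le b:=3D/t+2/n$. Thus (12) gives $\mathbb E\exp(\sum_iV_i/b)\le e^{2D/b}$. Outside an event of probability at most $e^{-t}$ we have $\sum_iV_i\le2D+bt$, which is (b).

(c) $R(\hat g)\le\frac32\|\hat g-f_\rho\|_n^2+4t/n$.

This follows from (7) with the plus sign and Markov's inequality.

When all three bounds hold, the minimality in (1) gives
$$J\le R(\hat g)+\lambda m\|a\|_2^2\le3\|\hat g-g\|_n^2+3\big(\|g-f_\rho\|_n^2+\lambda m\|a\|_2^2\big)+\frac{4t}n\le90D+\frac{10t}n.\qquad∎$$

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Propositions 1 and 2 give (4) with probability at least $1-4e^{-t}\ge1-\delta$. To deduce (5), put $\varepsilon=n^{-2/(2+p)}\lambda^{-p/(2+p)}$. The excess risk is at most $4$, so we may assume $\varepsilon\le1$.

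Suppose $\lambda\le n$. Then $1/n\le\varepsilon$ and $\lambda^{-p/2}/n=\varepsilon^{1+p/2}\le\varepsilon$. Since $\lambda^{-q}\le\max\{1,\lambda^{-p/2}\}$, the second term of (4) is at most $(16c_0+112t)\varepsilon$. By (3), the first is at most $720\,t(1+m^{-1}\lambda^{-1})D(\lambda)$.

Suppose $\lambda>n$. Comparison with $\alpha=0$ gives $\|f_{\mathbf z}\|_\infty^2\le m\|\alpha_{\mathbf z}\|_2^2\le1/\lambda\le\varepsilon$. Moreover, $\|f_\rho\|_\rho^2\le2\|f_\rho-L_Kf_\lambda\|_\rho^2+2\|f_\lambda\|_\rho^2\le2D(\lambda)$. The excess risk is therefore at most $2\varepsilon+4D(\lambda)$. ∎

*Proof of Theorem 2.* Substitute $D(\lambda)\le c_\beta m^{-\beta\theta}$ and $n^{-2/(2+p)}\le m^{-2}$ in (5). ∎

*Remark (draws with replacement).* The bound (6) also holds when the indices are independent and uniform. Condition on them, and let $m'$ be the number of distinct ones. Proposition 1 is unchanged if each center and its twin are listed with multiplicity. Proposition 2, applied to the distinct centers with parameter $\lambda m/m'$, gives together with (3)
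$$J\le90(m/m')D(\lambda+t/m)+10t/n.$$
If $m\le4t$, then $m/m'\le4t$. Otherwise, with $k=\lfloor m/4\rfloor$,
$$\mathbb P\{m'\le k\}\le\binom nk\Big(\frac kn\Big)^m\le e^k\Big(\frac kn\Big)^{m-k}\le e^{m/4}4^{-3m/4}\le e^{-t}.$$
Thus (5) holds with an extra factor $4t$, with probability at least $1-5e^{-t}\ge1-\delta$. This implies (6).

### A.5 Proof of Theorem 3

Take $\mathcal X=\{0\}\cup\{2^{-j}:j\ge1\}$, $\rho_{\mathcal X}(\{v\})=v$, $K(x,v)=x\,\mathbf 1\{x=v\}$ and $y=x^2$. The kernel is $2$-Lipschitz in each variable. Since $f_\rho=L_K1$, we have $D(\lambda)\le\lambda$.

Let $n_v$ and $m_v$ count the inputs and the centers equal to $v$, and set $u=4^{-k}=m^{-2/11}$. Summing the equations in (2) that belong to centers equal to $u$ gives
$$f_{\mathbf z}(u)=\frac{r}{r+\lambda}\,u^2,\qquad r=\frac{u^2n_um_u}{nm}.$$
Given the sample, each center equals $u$ with probability $u(n_u/n)^{3/2}/Z_n$, where $Z_n=\sum_vv(n_v/n)^{3/2}$. By the law of large numbers and dominated convergence, $Z_n\to Z=\sum_vv^{5/2}>0$.

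Both $nu$ and $mu^{5/2}$ tend to infinity. Chebyshev's inequality therefore gives $n_u/(nu)\to1$, and then $m_u/(mu^{5/2})\to1/Z$, in probability. As $\lambda=u^{11/2}$, it follows that $r/\lambda\to1/Z$ in probability. Clipping does not change $f_{\mathbf z}(u)$, so the atom $u$ alone contributes
$$u\big(f_{\mathbf z}(u)-u^2\big)^2=m^{-10/11}(1+r/\lambda)^{-2}$$
to the excess risk. Any $0<c<(1+1/Z)^{-2}$ proves the claim. ∎
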